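# Minimal Placement of Stable Zeros and Sharp Convergence Rate for Passivity-Based Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamashita, Hatanaka, Yamauchi and Fujita proved that primal-dual dynamics solve a non-strictly convex program if every primal integrator is given a stable zero. This paper determines which zeros are needed. If some flat component of the constraint graph has no zero, the dynamics have a periodic orbit for every choice of integrator gains. Otherwise they converge globally for almost every choice. With a non-diagonal compensator, one zero suffices for any convex program and almost all gains. We then prove that, under the original hypothesis, the KKT residual and the cost error are $o(1/t)$, and that this exponent is optimal. Nonlinear inequality constraints are allowed, and no rank condition, error bound or strict complementarity is needed for this rate.

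**Keywords:** Primal-dual dynamics; Convex optimization; Incremental passivity; Compensator placement; Convergence rate.

## 1. Introduction

Primal-dual dynamics [2] assign one integrator to each variable and each constraint of a convex program, which makes them suitable for computation over networks. They converge for strictly convex costs [3], but can oscillate forever on a linear program.

Yamashita et al. [1] removed the oscillation by passive phase lead. Their main theorem gives convergence to a KKT point when each of the $n$ primal transfer functions has a stable zero. Li and Pavel [4] extended the design to monotone games, with strictly passive compensators on all integrators. You, Liu and Mallada [5] obtained convergence by adding a copy of every variable. Holding and Lestas [6] proved that the limiting solutions of projected saddle flows obey linear equations, and used this to analyze modifications with auxiliary variables. For linear mass-spring networks, Koerts et al. [7] studied which sets of damped nodes give stability for all parameter values.

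The theorem of [1] gives no rate. For a broad class of stationary discrete-time methods, last-iterate bounds that are uniform over problems cannot beat the order $t^{-1/2}$ [9]. Faster rates for merely convex problems have been obtained by changing to dynamics with time-varying coefficients [10, 11].

This paper keeps the time-invariant dynamics of [1] and improves both the hypothesis and the conclusion of its main theorem. There are two main contributions.

- **(i)** A graph condition on the location of the zeros is necessary for convergence with any gains, and sufficient for almost all gains (Theorem 1). This determines the minimum number of zeros.
- **(ii)** Under the hypothesis of [1], every solution on every convex program with a KKT point has residual $o(1/t)$. The exponent is sharp. Rates are also proved with one zero per component (Theorem 2).

Two design results follow from (i).

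- **(iii)** For affine constraints, we characterize the placements that work for all costs simultaneously (Corollary 1).
- **(iv)** One shared first-order filter suffices for generic gains, whatever the size of the problem (Corollary 2).

## 2. Preliminaries

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le0,\quad Ax-b=0,\tag{1}$$

where $x\in\mathbb R^n$, $g:\mathbb R^n\to\mathbb R^m$ and $A\in\mathbb R^{r\times n}$. Put $w(x)=(Ax-b,g(x))$, and let $B(x)$ be its Jacobian. For multipliers $\nu=(\mu,\lambda)$ with $\lambda\ge0$, write

$$z=(x,\nu),\qquad L(z)=f(x)+\nu^\top w(x),\qquad v=-\nabla f(x)-B(x)^\top\nu,\qquad u=(v,w).$$

The $N=n+r+m$ coordinates of $z$ are called primal, equality and inequality *nodes*. All vectors are indexed by nodes, and $l$ always denotes an inequality node.

**Assumption 1.** The functions $f$ and $g_l$ are convex with locally Lipschitz gradients, and the set $\chi^*$ of KKT points is nonempty.

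The existence of multipliers is also used in [1], and convergence to $\chi^*$ is impossible without it.

Let $f^*$ be the optimal value and $X^*$ the optimal set. Then $\chi^*=X^*\times\Lambda^*$, where, for any $x^*\in X^*$,

$$\Lambda^*=\{\nu:\ B(x^*)^\top\nu=-\nabla f(x^*),\ \lambda\ge0,\ \lambda_l=0\text{ if }g_l(x^*)<0\}.\tag{2}$$

Let $J$ be the set of $l$ such that $\lambda_l>0$ for some $\nu\in\Lambda^*$. By convexity we can fix $\nu^*\in\Lambda^*$ with $\lambda^*_l>0$ for all $l\in J$.

For $\varphi\in\{f,g_l\}$, let $D_\varphi(x,x')=\varphi(x)-\varphi(x')-\nabla\varphi(x')^\top(x-x')$. Taking a short gradient step on the nonnegative function $D_\varphi(\cdot,x')$ shows that, on bounded sets,

$$|\nabla\varphi(x)-\nabla\varphi(x')|^2\le C\,D_\varphi(x,x').\tag{3}$$

Define $Q(z,z')=-(z-z')^\top(u-u')$. Expansion gives

$$Q(z,z')=D_f(x,x')+D_f(x',x)+\sum_l\big[\lambda'_lD_{g_l}(x,x')+\lambda_lD_{g_l}(x',x)\big]\ge0.\tag{4}$$

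By (3) and (4), on bounded sets,

$$|v-v'+B(x')^\top(\nu-\nu')|^2\le C\,Q(z,z').\tag{5}$$

We use two known results, both in finite dimension.

**Fact 1** (Rockafellar [12, Theorem 3]; Brézis [13, Chapters 2 and 3]). Let $F$ be continuous and monotone on a nonempty closed convex set $\Omega$ with normal cone $N_\Omega$. Then $F+N_\Omega$ is maximal monotone, and it has exactly one zero if $F$ is strongly monotone. From each point of $\Omega$, the inclusion $\dot y\in-F(y)-N_\Omega(y)$ has a unique solution on $[0,\infty)$, which is Lipschitz. Its right derivative exists everywhere, equals the least-norm element of the right-hand side, and has nonincreasing norm.

**Fact 2** (Hoffman [14]; Yen [15]). Fix a matrix $G$ and let $P(h)=\{\nu:G\nu\le h\}$. There is a constant $C$ such that, over all $h$ with $P(h)\ne\emptyset$,
$$\operatorname{dist}(\nu,P(h))\le C\,|\max\{0,G\nu-h\}|,$$
and the projection of $\nu$ onto $P(h)$ is $C$-Lipschitz in $(\nu,h)$.

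## 3. Generalized primal-dual dynamics and incremental passivity

### 3.1 Generalized primal-dual dynamics

In the dynamics of [1], node $k$ maps $u_k$ to $z_k$ through

$$T_k(s)=\frac{\gamma_k}{s}+\sum_{j=2}^{n_k}\frac{c_{kj}}{s+a_{kj}}+d_k,\qquad \gamma_k,c_{kj},a_{kj}>0,\quad d_k\ge0.$$

At inequality nodes, each summand is kept nonnegative. With $c_{k1}=\gamma_k$ and $a_{k1}=0$, the state model is

$$\dot y_{kj}=-a_{kj}y_{kj}+c_{kj}(u_k+\sigma_{kj}),\qquad z_k=\sum_jy_{kj}+d_k\pi_k.\tag{6}$$

At primal and equality nodes, $\pi_k=u_k$ and $\sigma_{kj}=0$. At inequality nodes, $\pi_l=\max\{0,u_l\}$, while $\sigma_{lj}=\max\{0,-u_l\}$ if $y_{lj}=0$ and $\sigma_{lj}=0$ otherwise.

The state space is $\Omega=\{y:y_{lj}\ge0\text{ for all }l,j\}$, with norm $\|y\|^2=\sum y_{kj}^2/c_{kj}$. The states with $j\ge2$ are called *lag states*. The nodes with a stable zero form the set

$$Z=\{k:\ n_k\ge2\text{ or }d_k>0\}.$$

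Each $z^*\in\chi^*$ defines an equilibrium with $y_{k1}=z^*_k$, zero lag states, $\pi=0$ and $\sigma_{lj}=-g_l(x^*)$. We call (6) *convergent* if every solution tends to one such equilibrium. The main theorem of [1] asserts convergence when $Z$ contains all primal nodes.

We write $\Gamma_x$ and $\Gamma_\nu$ for the diagonal matrices of primal and dual gains $\gamma_k$. A property holds for *generic gains* if it holds for all $\gamma$ outside a relatively closed null subset of $(0,\infty)^N$.

### 3.2 A toy problem

Take $f=0$ with the constraints $x_1-x_2=0$ and $x_3-x_2=0$, and give a zero only to $x_2$. With unit gains,

$$x=(\cos t,\,0,\,-\cos t),\qquad\mu=(\sin t,\,-\sin t)$$

is a solution. The compensator is never excited, because its input $\mu_1+\mu_2$ vanishes.

This cancellation needs the two oscillators to have equal frequencies, that is, $\gamma_{x_1}\gamma_{\mu_1}=\gamma_{x_3}\gamma_{\mu_2}$. The example suggests that one zero damps a whole connected network once the gains are detuned. Section 4 proves this.

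### 3.3 Passivity analysis

The storage functions of [1] compare a solution with an equilibrium. We need the version that compares two arbitrary solutions and retains the dissipation caused by the projections.

**Lemma 1.** Under Assumption 1, the output equation in (6) determines $z$ as a locally Lipschitz function of $y\in\Omega$. Solutions exist, are unique and are bounded. Their speed $S(t)=\|\dot y(t)\|$, defined by the right derivative, is nonincreasing. Any two solutions satisfy, almost everywhere,

$$\begin{aligned}\frac12\frac d{dt}\|y-y'\|^2\le{}&-Q(z,z')-\sum_kd_k(\pi_k-\pi_k')^2\\&-\sum_{k,j}\Big[\frac{a_{kj}}{c_{kj}}(y_{kj}-y'_{kj})^2+y_{kj}\sigma'_{kj}+y'_{kj}\sigma_{kj}\Big].\end{aligned}\tag{7}$$

Every subtracted term is nonnegative.

*Proof.* See Appendix A.1. □

## 4. Convergence analysis

Assumption 1 is in force throughout this section.

### 4.1 Placement of the zeros

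Let $\mathcal V$ consist of the primal nodes, the equality nodes and $J$. For $x^*\in X^*$, let $K$ consist of the rows of $B(x^*)$ indexed by the equality nodes and $J$. Define the closed convex set

$$Y=\{x:\ D_f(x,x^*)=0,\quad D_{g_l}(x,x^*)=0\ (l\in J),\quad g_l(x)\le0\ (l\notin J)\}.$$

Applying (7) to two equilibria with multiplier $\nu^*$ shows that $\nabla f$ and $\nabla g_l$, $l\in J$, are constant on $X^*$. Thus $K$ and $Y$ do not depend on $x^*$. The *flat directions* are

$$\mathcal F=\{p:\ \bar x\pm\epsilon p\in Y\text{ for some }\bar x\in X^*,\ \epsilon>0\}.$$

They form a subspace, because $X^*\subset Y$ and both sets are convex.

The *constraint graph* has vertex set $\mathcal V$, and joins a primal node $i$ to a constraint node $k$ when $K_{ki}\ne0$. By a *component* we mean a connected component with at least one edge. A component is *flat* if the coordinate vectors of all its primal nodes belong to $\mathcal F$.

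A *mode* is a nonzero vector $\psi=(p,q)\in\mathbb R^{\mathcal V}$ satisfying

$$\Gamma_xK^\top q=\omega p,\qquad\Gamma_\nu Kp=\omega q\qquad\text{for some }\omega>0,\tag{8}$$

with $\Gamma_\nu$ restricted to $\mathcal V$. A mode is *hidden* if $p\in\mathcal F$ and $\psi$ vanishes on $Z\cap\mathcal V$.

The next lemma adapts the linear description of limiting solutions in [6] to the system (6), and turns it into an algebraic test.

**Lemma 2.** If there is no hidden mode, then (6) is convergent. If there is one, then (6) has a solution whose $x$-component is periodic and nonconstant.

*Proof.* See Appendix A.2. □

Hidden modes will be excluded by a genericity argument in the spirit of structural controllability [8]. Here the entries of $K$ are fixed, and only the node gains vary. For $U\subset\mathcal V$, let $\mathbb R^U$ denote the vectors supported in $U$.

**Lemma 3.** Let $\mathcal H$ be a subspace of $\mathbb R^{\mathcal V}$. If $\mathbb R^U\subset\mathcal H$ for some component $U$, then $\mathcal H$ contains a mode for all gains. Otherwise $\mathcal H$ contains no mode for generic gains.

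*Proof.* See Appendix A.3. □

We can now state the first main result.

**Theorem 1.** Consider (6) under Assumption 1.

- **(a)** If some flat component is disjoint from $Z$, then (6) has a nonconstant periodic solution for every choice of gains.
- **(b)** If every flat component meets $Z$, then (6) is convergent for generic gains. The exceptional set depends only on the problem and on $Z$.
- **(c)** If every edge has an endpoint in $Z$, then (6) is convergent for all gains.

In particular, the least number of zeros with which (6) can be made convergent equals the number of flat components.

*Proof.* The hidden modes are the modes in the subspace

$$\mathcal H=\{\psi=(p,q):\ p\in\mathcal F,\ \psi_k=0\text{ for }k\in Z\cap\mathcal V\}.$$

A component $U$ satisfies $\mathbb R^U\subset\mathcal H$ exactly when it is flat and disjoint from $Z$. Hence (a) and (b) follow from Lemmas 2 and 3.

For (c), every mode satisfies $q^\top Kp=\omega q^\top\Gamma_\nu^{-1}q>0$. It is therefore nonzero at both ends of some edge, and cannot be hidden.

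The last assertion follows by using $T_k=\gamma_k/s+1$ at one node of each flat component. □

The main theorem of [1] is a special case of (c). For a linear program, the Goldman–Tucker theorem [16] provides $x^*\in X^*$ with $g_l(x^*)<0$ for all $l\notin J$, so every component is flat. A linear program with one component therefore needs exactly one zero, which may be placed at any node of that component.

The set $J$ is usually unknown before the problem is solved. The next two designs do not use it.

**Corollary 1.** Let $g(x)=A'x-b'$, fix $A$, $A'$ and $Z$, and form the bipartite graph of all rows of $A$ and $A'$. The following are equivalent.

1. Every non-isolated constraint node lies in $Z$, or is joined to $Z$ by a path containing no other inequality node.
2. For generic gains, (6) is convergent simultaneously for all $(f,b,b')$ satisfying Assumption 1.
3. The same holds for at least one choice of gains.

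*Proof.* Assume 1. For every possible $J$, each component contains a constraint node and hence meets $Z$. Apply Lemma 3 to the subspace of vectors vanishing on $Z$, and take the union of the exceptional sets over the finitely many $J$. Lemma 2 then gives 2, which implies 3.

Suppose node $k$ violates 1. Take $b=0$ and $b'_l=1$ for $l\ne k$. If $k$ is an equality node, take $f=0$. Otherwise take $b'_k=0$ and $f=-g_k$. Then $0\in X^*$, $\mathcal F=\mathbb R^n$, and $J$ is $\emptyset$ or $\{k\}$, respectively. The component of $k$ is flat and misses $Z$, so Theorem 1(a) contradicts 3. □

**Corollary 2.** Use plain integrators at all dual nodes, projected at inequality nodes. Replace the primal transfer matrix by

$$M(s)=\frac{\Gamma_x}{s}+\frac{\ell\ell^\top}{s+1},\qquad\ell=\Gamma_x\mathbf 1.$$

This matrix has exactly one finite zero, at $s=-1/(1+\mathbf 1^\top\ell)$. For every problem satisfying Assumption 1, the resulting dynamics are convergent for generic gains.

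*Proof.* The zero is read from
$$\det M(s)=\det\Gamma_x\,\frac{(1+\mathbf 1^\top\ell)s+1}{s^n(s+1)}.$$

Realize $M$ as $x=\xi+\ell\zeta$, $\dot\xi=\Gamma_xv$, $\dot\zeta=-\zeta+\ell^\top v$. The closed loop is (6) with $Z=\emptyset$ for the problem of minimizing $f(\xi+\ell\zeta)+\zeta^2/2$, subject to the original constraints on $\xi+\ell\zeta$. This problem has KKT points $(x^*,0,\nu)$ with $(x^*,\nu)\in\chi^*$, and its constraint matrix is $[K\ \ K\ell]$. Its flat directions have zero $\zeta$-component.

A hidden mode therefore yields a solution of (8) with $0=\ell^\top K^\top q=\omega\mathbf 1^\top p$. Every component has a primal node, so the subspace $\{\mathbf 1^\top p=0\}$ contains $\mathbb R^U$ for no component $U$. Lemmas 2 and 3 finish the proof. □

### 4.2 Convergence rate

We measure the error at the current point, without time averaging, by

$$\operatorname{Res}(z)=|v|+|Ax-b|+|\min\{\lambda,-g(x)\}|+|f(x)-f^*|.$$

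Fix a solution converging to the equilibrium of $z^\infty=(x^\infty,\nu^\infty)\in\chi^*$. Write $z=(\xi,\rho)+e$, where $(\xi,\rho)$ collects the primal and dual integrator states and $e=(e^x,e^\nu)$ is the compensator output. Put

$$B_\infty=B(x^\infty),\qquad\beta=v+B_\infty^\top(\nu-\nu^\infty),\qquad R_l=D_{g_l}(x,x^\infty).$$

If $g_l(x^\infty)<0$, the states and output of node $l$ vanish after a finite time, since its positive states eventually decrease at a rate bounded away from zero. Choose $t_0$ beyond these times, and so large that $\rho_l>0$ on $[t_0,\infty)$ whenever $\lambda_l^\infty>0$.

From now on $t\ge t_0$. Constants $C$ may depend on the solution, but not on time. A signal $\eta$ is called *small* if

$$\int_t^\infty|\eta|^2\le C\,S(t)^2\qquad\text{for all }t\ge t_0.$$

Let $\mathcal A_l=\{t:\rho_l(t)>0\}$, and let $\mathcal A_k$ be the whole time axis at equality nodes. Then $\dot\rho_k=\gamma_kw_k$ on $\mathcal A_k$, and $\dot\rho_k=0$ almost everywhere else.

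**Lemma 4.** The solution has the following properties.

- **(i)** $S\to0$, and $|v|$, $|\dot z|$, $|\dot u|$ and $\operatorname{Res}(z)$ are at most $CS$. Also $|w_k|\le CS$ at equality nodes, and at inequality nodes whenever $\lambda_k>0$ or $w_k\ge0$. Finally, $L(z)-f^*\le|v|\,|x-x^\infty|$.
- **(ii)** The lag states and the signals $d_k\pi_k$, and hence $e$, belong to $L^2$ and have small derivatives. The signal $\dot v+B(x)^\top\dot\nu$ is small.
- **(iii)** $\beta\in L^2$, and $R_l,\sigma_{l1}\in L^1$ for $l\in J$.
- **(iv)** $\sum_\tau w_l(\tau)^2\le CS(t)^2$, where $\tau>t$ runs over the right endpoints of the maximal intervals of $\mathcal A_l$.

*Proof.* See Appendix A.4. □

The following inequality controls one excursion of a multiplier away from zero, however short it is.

**Lemma 5.** Let $w$ and $\phi$ be scalar Lipschitz functions on $[t_1,t_2]$ with $w(t_1)=0$ and $\int_{t_1}^{t_2}w=0$. With $\eta=\dot w-\phi$,

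$$|\phi(t_2)w(t_2)|\le2w(t_2)^2+\int_{t_1}^{t_2}\Big(\tfrac14\phi^2+12\dot\phi^2+12\eta^2\Big).$$

*Proof.* See Appendix A.5. □

The main estimate reduces the rate to a property of $v$ alone.

**Proposition 1.** Suppose that $v\in L^2$ and $v_i=\theta_i+\tau_i\dot\theta_i$ with constants $\tau_i\ge0$. Suppose also that $\theta$ is Lipschitz, $|\theta|+|\dot\theta|\le CS$, and $\dot\theta$ is small. Then $S(t)=o(1/t)$.

*Proof.* For $t<T<\infty$, set

$$I=\int_t^TS^2,\qquad E=S(t)^2+S(t)I.$$

Since $S$ is nonincreasing, $\int_t^T(S^3+S^4)\le CE$. Below, $\epsilon(t)$ denotes positive quantities that are independent of $T$ and tend to zero as $t\to\infty$.

*Step 1: the dual acceleration.* We claim that

$$\sum_k\int_{\mathcal A_k\cap(t,T)}\dot w_k^2\le CE.\tag{9}$$

Since $\dot x=\Gamma_xv+\dot e^x$, we have $\dot w=\phi+\eta$, where

$$\phi=B(x)\Gamma_x\theta,\qquad\eta=B(x)\big(\Gamma_x(v-\theta)+\dot e^x\big).$$

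Here $\eta$ is small, $|\phi|\le CS$, and $\dot\phi=B(x)\Gamma_x\dot\theta+O(S^2)$. Therefore

$$\int_t^T\big(|\dot\phi|^2+|\eta|^2\big)\le CE.\tag{10}$$

By Lemma 4(ii), $\dot v+B(x)^\top\dot\rho$ is small. Consequently,

$$-\int_t^T\dot\rho^\top\dot\phi\le\int_t^T\dot v^\top\Gamma_x\dot\theta+CE\le CE.\tag{11}$$

For the last inequality, $\dot v_i\dot\theta_i=\dot\theta_i^2$ if $\tau_i=0$. If $\tau_i>0$, then $\dot\theta_i$ is Lipschitz and $\dot v_i\dot\theta_i=\dot\theta_i^2+\frac{\tau_i}2\frac d{dt}\dot\theta_i^2$.

On each maximal interval $(t_1,t_2)$ of $\mathcal A_k\cap(t,T)$, integration by parts gives

$$\gamma_k\int_{t_1}^{t_2}(\phi_k^2+\phi_k\eta_k)=\gamma_k[\phi_kw_k]_{t_1}^{t_2}-\int_{t_1}^{t_2}\dot\rho_k\dot\phi_k.\tag{12}$$

For each $k$, at most two intervals have $t_1=t$ or $t_2=T$. Their boundary terms are at most $CS(t)^2$, by Lemma 4(i).

On every other interval $\rho_k(t_1)=\rho_k(t_2)=0$, so $\int_{t_1}^{t_2}w_k=0$. Also $w_k(t_1)=0$: a negative value would prevent $\rho_k$ from leaving zero, and a positive value would make $\rho_k$ negative just before $t_1$. Lemma 5 thus applies.

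Use $\phi_k\eta_k\ge-(\phi_k^2+\eta_k^2)/2$ in (12), and sum over all intervals and nodes. Lemma 4(iv), (10) and (11) give

$$\sum_k\frac{\gamma_k}4\int_{\mathcal A_k\cap(t,T)}\phi_k^2\le CE.$$

Together with (10), this proves (9).

*Step 2: the dual speed.* Let $\hat\rho(t)$ be the projection of $\rho(t)$ onto

$$\{\nu\in\Lambda^*:\ \lambda_l\le\rho_l(t)\text{ for every }l\text{ with }\lambda_l^\infty=0\}.$$

This polyhedron contains $\nu^\infty$, so $\rho-\hat\rho\to0$. Moreover, $\rho_k=\hat\rho_k=0$ outside $\mathcal A_k$.

Write $\Lambda^*$ as in (2) with $x^*=x^\infty$. Then $\rho(t)$ satisfies every constraint of the polyhedron except possibly the stationarity equation. Fact 2 gives $|\dot{\hat\rho}|\le CS$ and

$$|\rho-\hat\rho|\le C|B_\infty^\top(\rho-\nu^\infty)|=C|\beta-v-B_\infty^\top e^\nu|\in L^2.$$

Since $\hat\rho$ stays in $\Lambda^*$, we have $B_\infty^\top\dot{\hat\rho}=0$, and $\dot{\hat\rho}_l=0$ for $l\notin J$. Expanding $w$ at $x^\infty$ therefore gives $\dot{\hat\rho}^\top w=\sum_{l\in J}\dot{\hat\rho}_lR_l$. It follows that

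$$\int_t^T\dot\rho^\top w=\big[(\rho-\hat\rho)^\top w\big]_t^T-\int_t^T(\rho-\hat\rho)^\top\dot w+\sum_{l\in J}\int_t^T\dot{\hat\rho}_lR_l.$$

The first and third terms are at most $\epsilon(t)S(t)$, by Lemma 4(i) and (iii). In the second term, node $k$ contributes only on $\mathcal A_k$. Cauchy–Schwarz and (9) now yield

$$\int_t^T\dot\rho^\top w\le\epsilon(t)\sqrt E.\tag{13}$$

*Step 3: the total speed.* We use $L$ as a mixed potential in the sense of Brayton and Moser [17]. Almost everywhere,

$$S^2=v^\top\Gamma_xv+\dot\rho^\top w+\sum_k\sum_{j\ge2}\frac{\dot y_{kj}^2}{c_{kj}},$$

$$\frac d{dt}L(z)=-v^\top\Gamma_xv+\dot\rho^\top w-v^\top\dot e^x+w^\top\dot e^\nu.$$

The last two terms are bounded in absolute value by $CS|\dot e|$. Indeed, $e_l>0$ implies $|w_l|\le CS$, while $\dot e_l=0$ almost everywhere on $\{e_l=0\}$. Adding the two identities and integrating gives

$$I\le L(z(t))-L(z(T))+2\int_t^T\dot\rho^\top w+CS(t)\sqrt I+CS(t)^2.$$

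We have $S(t)\sqrt I\le\sqrt{S(t)E}$ and $\sqrt E\le S(t)+I$. With (13) and Lemma 4(i), this yields

$$I\le\epsilon(t)\big(S(t)+I\big)+f^*-L(z(T)).$$

Take $t$ so large that $\epsilon(t)\le1/2$, absorb the term in $I$, and let $T\to\infty$. We obtain

$$I_\infty(t):=\int_t^\infty S^2\le2\epsilon(t)S(t).$$

If $I_\infty$ reaches zero, the conclusion is immediate. Otherwise, almost everywhere,
$$\frac d{dt}\frac1{I_\infty}=\frac{S^2}{I_\infty^2}\ge\frac1{4\epsilon^2}\to\infty,$$
so $I_\infty(t)=o(1/t)$. The proof is completed by $tS(2t)^2\le I_\infty(t)$. □

This leads to the second main result.

**Theorem 2.** Consider (6) under Assumption 1.

- **(a)** Suppose that every primal node has a stable zero. Then, for all gains and initial states, $z(t)$ converges to a KKT point and
$$\operatorname{Res}(z(t))=o(1/t).$$
- **(b)** Suppose only that every component contains a primal or equality node of $Z$. For generic gains, (6) is convergent and every solution has $\operatorname{Res}(z(t))=o(t^{-1/2})$. The rate is $o(1/t)$ if $\lambda_l^\infty-g_l(x^\infty)>0$ for all $l$, and in particular if $m=0$.
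- **(c)** For every $\alpha>0$, there is a scalar unconstrained problem on which, for every admissible transfer function, some solution has $t^{1+\alpha}\operatorname{Res}(z(t))\to\infty$.

*Proof.* (a) Convergence follows from Theorem 1(c). If $d_i>0$, take $\theta_i=v_i$ and $\tau_i=0$. Otherwise $n_i\ge2$, and we take $\theta_i=a_{i2}y_{i2}/c_{i2}$ and $\tau_i=1/a_{i2}$. In both cases $v_i=\theta_i+\tau_i\dot\theta_i$ and $|\dot\theta_i|\le CS$, whence $|\theta_i|\le CS$. Lemma 4(ii) shows that $v\in L^2$ and that $\dot\theta$ is small. Apply Proposition 1 and Lemma 4(i).

(b) Consider the auxiliary problem of minimizing $0$ subject to $Kx=0$. Keep the given transfer functions at primal and equality nodes, and use unprojected integrators $\gamma_l/s$ on $J$. By Theorem 1(b), this linear system is convergent for generic gains. Fix such gains, and let $\mathsf A$ be its state matrix. Then $\mathsf Ae^{\mathsf At}$ decays exponentially. A hidden mode of (6) would also be hidden for the auxiliary system, so (6) is convergent.

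Let $\tilde y$ collect the entries of $y-y^\infty$ that occur in the auxiliary system. They obey that system with a disturbance $\Delta$ added to $u$. It vanishes at equality nodes, and its other entries are

$$\Delta^x=\beta-\sum_{l\in J}e_l\nabla g_l(x^\infty)-\sum_{l\notin J}\lambda_l\nabla g_l(x^\infty),\qquad\Delta_l=R_l+\sigma_{l1}\quad(l\in J).$$

The linear output equation is uniquely solvable by Lemma 1. Hence $\dot{\tilde y}=\mathsf A\tilde y+\mathsf B\Delta$ for a constant matrix $\mathsf B$, and for $\tau\ge t$,

$$\dot{\tilde y}(\tau)=\mathsf Ae^{\mathsf A(\tau-t)}\tilde y(t)+\mathsf B\Delta(\tau)+\int_t^\tau\mathsf Ae^{\mathsf A(\tau-\tau')}\mathsf B\Delta(\tau')\,d\tau'.\tag{14}$$

Let $\bar\nu_T$ be the mean of $\nu$ over $[t_0,T]$. Since $\beta\in L^2$ and $\int_{t_0}^Tv$ is bounded, $B_\infty^\top(\bar\nu_T-\nu^\infty)=o(T^{-1/2})$. Fact 2 and (2) give $\operatorname{dist}(\bar\nu_T,\Lambda^*)=o(T^{-1/2})$. Thus $\int_{t_0}^T\lambda_l=o(\sqrt T)$ for $l\notin J$.

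The remaining terms of $\Delta$ lie in $L^1$ or $L^2$, so $\int_{t_0}^T|\Delta|=o(\sqrt T)$. By (14) and Lemma 4(ii), the same integral bound holds for $\dot{\tilde y}$, for $\dot x$ and for the derivatives of all lag states. It also holds for $\dot\rho_l$ with $l\notin J$. Indeed, $\rho_l\le\lambda_l$ and

$$|\dot\rho_l|=2\gamma_l\max\{0,w_l\}-\dot\rho_l,\qquad w_l(t)\le\frac{\rho_l(t+1)}{\gamma_l}+C\int_t^{t+1}|\dot x|,$$

where the inequality follows by integrating $\dot\rho_l\ge\gamma_lw_l$. Hence $\int_{t_0}^TS=o(\sqrt T)$, and monotonicity gives $S(T)=o(T^{-1/2})$.

Now let the limit be strictly complementary. For $t\ge t_0$, we then have $\lambda_l=0$ for $l\notin J$ and $\sigma_{l1}=0$ for $l\in J$. Thus $\Delta$ is Lipschitz and lies in $L^2$. For $l\in J$, the difference $\nabla g_l(x)-\nabla g_l(x^\infty)$ lies in $L^2$, by (3) and Lemma 4(iii). Therefore

$$\dot R_l=(\nabla g_l(x)-\nabla g_l(x^\infty))^\top\dot x,\qquad\dot\beta=\dot v+B(x)^\top\dot\nu-(B(x)-B_\infty)^\top\dot\nu$$

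are small, and so is $\dot\Delta$.

Formula (14) gives $\dot{\tilde y}\in L^2$. The same formula with $(\dot{\tilde y},\dot\Delta)$ in place of $(\tilde y,\Delta)$ shows that $\ddot{\tilde y}$ is small. Since $\Gamma_xv$ is a subvector of $\dot{\tilde y}$, Proposition 1 applies with $\theta=v$.

(c) Take $f(x)=x^\kappa/\kappa$ with $\kappa\ge4$ even and $1/(\kappa-2)<\alpha$. Drop the node index from the states and coefficients. For small $\delta>0$, consider the region

$$0<y_1\le\delta,\qquad|y_j|\le\frac{y_1}{2n_1}\quad(j\ge2).$$

There $x+dx^{\kappa-1}=\sum_jy_j\in[y_1/2,\,3y_1/2]$. Hence $x\asymp y_1$ and $-\dot y_1\asymp y_1^{\kappa-1}$. When $|y_j|=y_1/(2n_1)$,

$$\frac d{dt}\Big(|y_j|-\frac{y_1}{2n_1}\Big)\le-\frac{a_jy_1}{2n_1}+Cy_1^{\kappa-1}<0.$$

The region is therefore invariant. Solutions in it satisfy $y_1\asymp t^{-1/(\kappa-2)}$ and $|v|\asymp t^{-1-1/(\kappa-2)}$. □

## 5. Relation to augmented Lagrangian methods

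As shown in [1], the method of Richert and Cortés [18] corresponds to $T_k=1+1/s$ at all primal nodes. That of Cherukuri et al. [19] corresponds to the same choice at all dual nodes. Both placements cover every edge, so Theorem 1(c) applies to both without strict convexity of $f$ or $g$. Theorem 1(b) shows that, after an arbitrarily small generic change of the gains, the augmentation can be removed from all but one node of each flat component.

In distributed optimization, agreement between at least two agents is imposed by $(\mathcal L\otimes I)x=0$, where $\mathcal L$ is the Laplacian of a connected undirected graph. Every component of the constraint graph then contains a variable of every agent, even when private constraints are present. For generic gains it thus suffices that one agent uses phase lead on its own variables, and no consensus penalty is needed. Theorem 2(b) applies to this design, and gives the rate $o(1/t)$ when there are no inequality constraints.

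The rates in Theorem 2 hold for each fixed problem and solution. They are not uniform over problems, so they do not conflict with the lower bound in [9].

## 6. Conclusion

We have characterized the placements of stable zeros that can make the dynamics of [1] convergent: one zero in each flat component is necessary, and it is sufficient for generic gains. Under the original hypothesis of [1], we have strengthened convergence to the sharp rate $o(1/t)$. For sparse placements whose limit is not strictly complementary, we have proved $o(t^{-1/2})$, and we leave open whether that exponent is optimal.

## References

[1] S. Yamashita, T. Hatanaka, J. Yamauchi, M. Fujita. Passivity-based generalization of primal-dual dynamics for non-strictly convex cost functions. arXiv:1811.08640.

[2] K. J. Arrow, L. Hurwicz, H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

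[3] A. Cherukuri, E. Mallada, J. Cortés. Asymptotic convergence of constrained primal-dual dynamics. *Systems & Control Letters* 87, 2016.

[4] W. Li, L. Pavel. Passivity-based gradient-play dynamics for distributed generalized Nash equilibrium seeking. arXiv:2408.12536.

[5] P. You, Y. Liu, E. Mallada. A function-centric analysis of saddle flow dynamics: stability and algorithm design. arXiv:2409.05290.

[6] T. Holding, I. Lestas. Stability and instability in saddle point dynamics, Part II: The subgradient method. arXiv:1707.07351.

[7] F. Koerts, M. Bürger, A. van der Schaft, C. De Persis. Topological and graph-coloring conditions on the parameter-independent stability of second-order networked systems. arXiv:1709.02629.

[8] C.-T. Lin. Structural controllability. *IEEE Trans. Automatic Control* 19, 1974.

[9] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. arXiv:2002.00057.

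[10] V. Apidopoulos, C. Molinari, J. Peypouquet, S. Villa. Preconditioned primal-dual dynamics in convex optimization: non-ergodic convergence rates. arXiv:2506.00501.

[11] X. He. Accelerated primal-dual dynamical systems for convex optimization with nonlinear inequality constraints. arXiv:2609.01415.

[12] R. T. Rockafellar. On the maximality of sums of nonlinear monotone operators. *Trans. Amer. Math. Soc.* 149, 1970.

[13] H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[14] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[15] N. D. Yen. Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint. *Math. Oper. Res.* 20, 1995.

[16] A. J. Goldman, A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

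[17] R. K. Brayton, J. K. Moser. A theory of nonlinear networks I. *Quart. Appl. Math.* 22, 1964.

[18] D. Richert, J. Cortés. Robust distributed linear programming. *IEEE Trans. Automatic Control* 60, 2015.

[19] A. Cherukuri, A. D. Domínguez-García, J. Cortés. Distributed coordination of power generators for a linearized optimal power flow problem. *Proc. American Control Conference*, 2017.

## Appendix A. Proofs of the lemmas

### A.1 Proof of Lemma 1

Put $\bar y_k=\sum_jy_{kj}$ and $z=\bar y+\delta$, with $\delta_k=0$ when $d_k=0$. In the remaining coordinates, the output equation is the variational inequality on $\{\delta:\delta_l\ge0\text{ for all }l\}$ for the map

$$\delta\mapsto\big(\delta_k/d_k-u_k(\bar y+\delta)\big)_k.$$

This map is strongly monotone by (4), so Fact 1 gives a unique solution. Strong monotonicity also gives

$$|\delta|\le C|u(\bar y)|,\qquad|\delta-\delta'|\le C|u(\bar y+\delta')-u(\bar y'+\delta')|.$$

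Hence $z$ is locally Lipschitz in $y$.

Let $F_{kj}(y)=a_{kj}y_{kj}-c_{kj}u_k$. In the inner product of $\|\cdot\|$,

$$\langle F(y)-F(y'),y-y'\rangle=\sum_{k,j}\frac{a_{kj}}{c_{kj}}(y_{kj}-y'_{kj})^2+Q(z,z')+\sum_kd_k(\pi_k-\pi'_k)(u_k-u'_k).$$

Since $(\pi_k-\pi_k')(u_k-u_k')\ge(\pi_k-\pi_k')^2$, the map $F$ is monotone. The vector field in (6) is the least-norm element of $-F(y)-N_\Omega(y)$. Fact 1 thus gives existence, uniqueness and monotonicity of $S$.

The displayed identity and $y_{kj}\sigma_{kj}=0$ give (7). Taking $y'$ to be an equilibrium proves boundedness. □

### A.2 Proof of Lemma 2

If $x\in Y$ and $\lambda_l=0$ for $l\notin J$, then the signals on $\mathcal V$ satisfy

$$v=-K^\top(\nu-\nu^*),\qquad w=K(x-x^*).\tag{15}$$

Suppose $(p,q)$ is a hidden mode. Choose $\bar x\in X^*$ and a small $\epsilon>0$ with $\bar x\pm\epsilon p\in Y$. Extend $q$ by zero, and set

$$x=\bar x+\epsilon p\cos\omega t,\qquad\nu=\nu^*+\epsilon q\sin\omega t,$$

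with all lag states zero. Then $\lambda_l>0$ on $J$, while $\lambda_l=0$ and $w_l\le0$ off $J$. By (8) and (15), the integrator equations hold and $u_k=0$ on $Z\cap\mathcal V$. All compensators stay at rest, so this is a periodic solution. It has nonconstant $x$, because (8) forces $p\ne0$.

Now suppose there is no hidden mode. Let $\mathcal O$ be the omega-limit set of a solution. By Lemma 1 it is nonempty, compact and forward invariant. Distances to equilibria are nonincreasing, so it suffices to find in $\mathcal O$ the equilibrium of a KKT point.

The distance to the equilibrium of $(x^*,\nu^*)$ is constant on $\mathcal O$. Along any solution in $\mathcal O$, all terms in (7) therefore vanish. With (4) and (5), this has three consequences:

- The lag states and the signals $d_k\pi_k$ are zero.
- $D_f(x,x^*)=0$. For $l\in J$, $D_{g_l}(x,x^*)=0$ and $\sigma_{l1}=0$ almost everywhere.
- $v=-\nabla f(x^*)-B(x^*)^\top\nu$, and $\lambda_l=0$ whenever $g_l(x^*)<0$.

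Since $\dot x=\Gamma_xv$ and $x$ is bounded, the time averages of $v$ tend to zero. By (2), every cluster point of the time averages of $\nu$ lies in $\Lambda^*$. Thus the nonnegative signal $\sum_{l\notin J}\lambda_l$ has mean zero. Choose $t_i$ such that its integral over $[t_i,t_i+i]$ is at most $1/i$. By (7), any cluster point of $y(t_i)$ starts a solution in $\mathcal O$ with $\lambda_l\equiv0$ for all $l\notin J$. We work with this solution.

For $l\notin J$, we have $0=\dot y_{l1}\ge\gamma_lg_l(x)$. Hence $x(t)\in Y$, and (15) holds with $\dot z_k=\gamma_ku_k$ on $\mathcal V$. A singular value decomposition of $\Gamma_\nu^{1/2}K\Gamma_x^{1/2}$ gives

$$x=\bar x+\sum_\omega(p_\omega\cos\omega t+p'_\omega\sin\omega t),\qquad\nu=\bar\nu+\sum_\omega(q_\omega\sin\omega t-q'_\omega\cos\omega t).$$

The sums run over finitely many distinct $\omega>0$. Each pair $(p_\omega,q_\omega)$ and $(p'_\omega,q'_\omega)$ satisfies (8), and $K(\bar x-x^*)=0$.

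Let $k\in Z\cap\mathcal V$. Either $\pi_k\equiv0$ or $y_{k2}\equiv0$, and each implies $u_k\le0$. So $z_k$ is a nonincreasing finite trigonometric sum, and is therefore constant. All the pairs thus vanish on $Z\cap\mathcal V$.

Average $x(t)$ over time with the nonnegative weights $1$, $1\pm\cos\omega t$ and $1\pm\sin\omega t$. Since $Y$ is closed and convex, it contains $\bar x$, $\bar x\pm p_\omega/2$ and $\bar x\pm p'_\omega/2$. By (15), $(\bar x,\nu^*)$ is a KKT point. Hence $p_\omega,p'_\omega\in\mathcal F$.

Any nonzero pair would now be a hidden mode, so the solution is constant. It has $u=0$ on $\mathcal V$, and $\lambda_l=0\ge w_l$ for $l\notin J$. It is therefore the equilibrium of a KKT point. □

### A.3 Proof of Lemma 3

Let
$$W=\begin{bmatrix}0&K^\top\\K&0\end{bmatrix},\qquad\Gamma=\operatorname{diag}(\gamma_k)_{k\in\mathcal V}.$$
Then (8) reads $\Gamma W\psi=\omega\psi$.

The block of $\Gamma^{1/2}W\Gamma^{1/2}$ belonging to a component is symmetric, nonzero and of trace zero. It has a positive eigenvalue, so every component supports a mode. This proves the first assertion.

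For the second, consider a mode $\psi\in\mathcal H$ with support exactly $U$. It belongs to the subspace

$$\mathcal H_U=\{\psi\in\mathcal H\cap\mathbb R^U:\ (W\psi)_k=0\text{ for all }k\notin U\},$$

which does not depend on the gains. For $k\in U$ we have $(W\psi)_k\ne0$, so $U$ contains no isolated vertex. If $\mathcal H_U=\mathbb R^U$, then no edge leaves $U$. In that case $U$ is a union of components with $\mathbb R^U\subset\mathcal H$, contrary to the hypothesis. Hence $\dim\mathcal H_U<|U|$.

Scale the mode so that $|\psi|=\omega$. Then

$$\gamma_k=\frac{|\psi|\,\psi_k}{(W\psi)_k}\qquad(k\in U).$$

Thus $(\gamma_k)_{k\in U}$ lies in a smooth image of an open subset of $\mathcal H_U$, which is a null set in $\mathbb R^U$. Fubini's theorem and a finite union over $U$ show that the exceptional gains form a null set.

Finally, let exceptional gains converge to a positive vector. The symmetric matrices $\Gamma^{1/2}W\Gamma^{1/2}$ have constant rank, so their positive eigenvalues stay away from zero. A subsequence of the corresponding unit modes therefore converges to a mode in $\mathcal H$. The exceptional set is thus relatively closed. □

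### A.4 Proof of Lemma 4

(i) Nodes with $g_l(x^\infty)<0$ are eventually at rest. At all other nodes $u_k\to0$ and the lag states tend to zero. Hence $S\to0$.

The bounds on $v$, $\dot z$ and $\dot u$ follow from $\dot\xi=\Gamma_xv$ and Lemma 1. At equality nodes, and at inequality nodes with $w_k\ge0$, we have $\dot\rho_k=\gamma_kw_k$. If $w_l<0<\lambda_l$, then some $y_{lj}$ is positive, and $\dot y_{lj}\le c_{lj}w_l<0$. This proves the bounds on $w$. They imply $|\min\{\lambda,-g(x)\}|+|\nu^\top w|\le CS$.

By convexity,

$$L(z)\le L(x^\infty,\nu)-v^\top(x-x^\infty)\le f^*+|v|\,|x-x^\infty|.$$

Therefore $f(x)=L(z)-\nu^\top w\le f^*+CS$. In the other direction, $f(x)\ge f^*-(\nu^\infty)^\top w\ge f^*-CS$.

(ii) and (iii). Integrate (7) against the equilibrium of $(x^\infty,\nu^*)$. Since $B_\infty^\top\nu^*=B_\infty^\top\nu^\infty$ and $\lambda_l^*>0$ on $J$, relations (4) and (5) give all the $L^1$ and $L^2$ assertions.

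Next apply (7) to $y(\cdot+h)$ and $y(\cdot)$, with $h>0$. The total dissipation on $[t,\infty)$ is at most

$$\tfrac12\|y(t+h)-y(t)\|^2\le\tfrac12h^2S(t)^2.\tag{16}$$

Divide by $h^2$, use (5), and let $h\downarrow0$. Fatou's lemma gives all the smallness assertions.

(iv) At a right endpoint $\tau$ we have $w_l(\tau)\le0$. Suppose $w_l(\tau)<0$. Then $\rho_l(\tau-\delta)=\gamma_l|w_l(\tau)|\delta+o(\delta)$ as $\delta\downarrow0$, and $\sigma_{l1}=-w_l$ just after $\tau$. Consequently,

$$\frac1{h^2}\int_{\tau-h}^\tau\rho_l(t')\,\sigma_{l1}(t'+h)\,dt'\longrightarrow\frac{\gamma_l}2w_l(\tau)^2.$$

The integrand is one of the dissipation terms bounded by (16). For any finite set of endpoints, the intervals $[\tau-h,\tau]$ are disjoint and lie in $[t,\infty)$ once $h$ is small. Every finite sum $\gamma_l\sum w_l(\tau)^2$ is therefore at most $S(t)^2$. □

### A.5 Proof of Lemma 5

Let $\delta=t_2-t_1$. Suppose first that $\delta\ge1$. Averaging the identity $\phi(t_2)^2=\phi(\tau)^2+2\int_\tau^{t_2}\phi\dot\phi$ over $\tau\in[t_2-1,t_2]$ gives

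$$\phi(t_2)^2\le\int_{t_1}^{t_2}(2\phi^2+\dot\phi^2).$$

The claim follows from $|\phi w|\le\phi^2/8+2w^2$.

Now suppose $\delta<1$. With norms taken in $L^2(t_1,t_2)$, put

$$H=\|\dot w-\phi(t_2)\|\le\|\dot\phi\|+\|\eta\|.$$

Since $w(t_1)=0$, we have $|w(\tau)-(\tau-t_1)\phi(t_2)|\le\sqrt\delta\,H$ on the interval. Averaging over $\tau$ and using $\int w=0$ gives $|\phi(t_2)|\le2H/\sqrt\delta$. Taking $\tau=t_2$ then gives $|w(t_2)|\le3\sqrt\delta\,H$. Hence

$$|\phi(t_2)w(t_2)|\le6H^2\le12\int_{t_1}^{t_2}(\dot\phi^2+\eta^2).\qquad\square$$
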